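# OPTIMAL RATES BEYOND $\sqrt\delta$ FOR THE REGULARIZING LEVENBERG-MARQUARDT SCHEME WITH SMOOTHNESS PRESERVING NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The regularizing Levenberg-Marquardt scheme is known to be of optimal order under the strong Scherzer condition, for small source elements and source exponents $\nu\le 1/2$. We extend this to every $\nu>1/2$, again for small source elements, if the derivative is Lipschitz continuous and satisfies a product estimate in the scale of source spaces. Neither the Scherzer condition nor a tangential cone condition is then needed. Under the Scherzer condition alone, the scheme can saturate at $\nu=1/2$.

**1. Introduction.** In 1997 Hanke [**3**] proposed a variant of the Levenberg-Marquardt method for nonlinear ill-posed problems. Each linearized equation is solved by Tikhonov regularization, with the parameter tuned to reduce the linearized residual by a fixed factor, and the discrepancy principle terminates the iteration. Rieder [**14**] obtained suboptimal convergence rates for such methods. Optimal rates were found by Hochbruck and Hönig [**7**] and by Jin [**9**] under restrictions on the regularization parameters, and then by Hanke [**4**] for the original algorithm. The theorem in [**4**] requires the strong Scherzer condition from [**6**], a discrepancy parameter $\tau>2$, and a source condition with a small source element and an exponent $0<\nu\le1/2$. In terms of the noise level $\delta$, its best rate is $O(\sqrt\delta)$.

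Later extensions share this limitation. Jin [**10**] admits every $\tau>1$ for parameters that are fixed a priori, with $\nu\le 1/2$. In [**11**] he extends Hanke's theorem to other inner solvers and to Hilbert scales, with $\tau>2$; in the norm that is used to penalize the steps, the rates are again $O(\sqrt\delta)$ at best. The recent analysis in [**8**] rests on Hölder stability instead of source conditions. The situation is different for methods of iteratively regularized Gauß-Newton type. With filters of infinite qualification and a small source element, these are of optimal order for all $\nu\ge1/2$ as soon as the derivative is Lipschitz continuous, see Jin and Tautenhahn [**12**]. The authors point out that their technique does not apply to methods like the one considered here.

There is a reason for this difference. The methods in [**12**] return to the initial guess in every step, whereas the Levenberg-Marquardt scheme accumulates its updates. If the nonlinearity produces a rough update early on, the smoothness of the initial error is lost. We show that this does happen under the assumptions of [**4**]. Our main result gives a condition on the operator that prevents this loss and yields the optimal order for any given $\nu>0$. For $\nu\le1/2$ our assumptions follow from those of [**4**, Theorem 2.1], so that theorem is a special case, now with any $\tau>1$. The algorithm is unchanged and does not use the value of $\nu$.

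From [**3**] we take the monotonicity of the error, from [**4, 11**] the comparison of consecutive residuals, and from [**4, 5**] the comparison with linear iterated Tikhonov regularization. The induction in [**4**] shows that every iterate satisfies the source condition. For $\nu>1/2$ this is false with noisy data, even for linear problems. We use instead a source norm that is truncated at a level determined by $\delta$. We estimate the nonlinear terms by combining a bound in a strong norm with Lipschitz continuity in a weak norm, an idea familiar from Tartar's nonlinear interpolation [**15**].

The results are stated at the end of Section 2. Section 3 deals with a single step, Section 4 with the error recursion, and Section 5 with the induction. The proof is completed in Section 6. Section 7 shows in which sense the assumptions are sharp, and Section 8 verifies them for two model problems.

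**2. Setting of the problem.** Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $x^\dagger$ solve

$$F(x)=y,\tag{2.1}$$

where $F$ maps the ball $\mathcal B=\{x\in\mathcal X:\|x-x^\dagger\|<\kappa\}$ into $\mathcal Y$ and is Fréchet differentiable. We write $T=F'(x^\dagger)$ and $A=T^*T$, and we scale the equation so that $\|T\|\le1$. Given $\delta>0$ and data $y^\delta$ with $\|y^\delta-y\|\le\delta$, the scheme of [**3**] computes

$$x_{n+1}=x_n+(T_n^*T_n+\alpha_nI)^{-1}T_n^*\big(y^\delta-F(x_n)\big),\qquad T_n=F'(x_n),\tag{2.2}$$

where $\alpha_n>0$ is determined by

$$\|y^\delta-F(x_n)-T_n(x_{n+1}-x_n)\|=\rho\,\|y^\delta-F(x_n)\|.\tag{2.3}$$

It stops at the first index $n=n(y^\delta)$ with

$$\|y^\delta-F(x_n)\|\le\tau\delta.\tag{2.4}$$

Throughout, $\tau>1$ and $1/\tau<\rho<1$ are fixed. The initial guess is subject to the source condition

$$x_0-x^\dagger=A^\nu w,\qquad \nu>0.\tag{2.5}$$

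For $s>0$ we equip $\mathcal X_s=\mathcal R(A^s)$ with the norm $\|h\|_s=\min\{\|v\|:A^sv=h\}$. For $s\le0$ we put $\|h\|_s=\|A^{-s}h\|$. Thus $\|h\|_0=\|h\|$ and $\|h\|_{-1/2}=\|Th\|$, and $\|h\|_s$ is nondecreasing in $s$. The operator $T$ need not be injective.

The *strong Scherzer condition*, as stated in [**4**], asks for bounded operators $R(x,\tilde x)$ on $\mathcal Y$ with

$$F'(x)=R(x,\tilde x)F'(\tilde x),\qquad\|R(x,\tilde x)-I\|\le C_R\|x-\tilde x\|,\qquad x,\tilde x\in\mathcal B.\tag{2.6}$$

We replace it by two assumptions. The first is a Lipschitz condition.

**(L)** There are $L>0$ and $p\in[0,1/2]$ with $p>1/2-\nu$ such that

$$\|(F'(x)-F'(\tilde x))h\|\le L\,\|x-\tilde x\|\,\|h\|_{-p},\qquad x,\tilde x\in\mathcal B,\ h\in\mathcal X.$$

Conditions of this form go back to Neubauer [**13**]. If $\nu>1/2$ we may take $p=0$, and then (L) is ordinary Lipschitz continuity of $F'$.

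The second assumption says that the nonlinearity preserves smoothness. It concerns the operators

$$D_\vartheta(e)=F'(x^\dagger+e)^*F'(x^\dagger+\vartheta e)-T^*T,\qquad0\le\vartheta\le1,$$

and it involves smooth arguments only.

**(S)** There are $L>0$, $\mu\in[\nu,\nu+1]$, $\gamma\in(0,1]$, and finitely many $a_i,b_i\in[-1/2,\nu]$ with

$$b_i<\mu-1+\gamma(\nu-a_i),\tag{2.7}$$

such that for all $e,h\in\mathcal X_\nu$ with $\|e\|_\nu<\kappa$ and all $\vartheta\in[0,1]$ we have $D_\vartheta(e)h\in\mathcal X_\mu$ and

$$\|D_\vartheta(e)h\|_\mu\le L\sum_i\|e\|_{a_i}^\gamma\,\|h\|_{b_i}.$$

The main case is $\mu=\nu$ and $\gamma=1$. Then (S) is a product estimate of the kind known from Sobolev spaces, and (2.7) reads $a_i+b_i<2\nu-1$.

**Theorem 2.1.** *Let $\nu>0$, $\tau>1$ and $1/\tau<\rho<1$, and let $F$ satisfy* (L) *and* (S). *There is $\omega_0>0$, depending only on $\nu,\rho,\tau,\kappa$ and the constants and exponents in* (L) *and* (S), *with the following property. If* (2.5) *holds with $\|w\|\le\omega_0$, then for all $\delta>0$ and $\|y^\delta-y\|\le\delta$ the scheme* (2.2)–(2.4) *is well defined, stops after $O(1+|\log\delta|)$ steps, and satisfies*

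$$\|x_{n(y^\delta)}-x^\dagger\|\le\frac{6\tau^4}{\tau-1}\sqrt{2\nu+1}\;\|w\|^{1/(2\nu+1)}\,\delta^{2\nu/(2\nu+1)}.\tag{2.8}$$

For operators that satisfy (2.6) the assumptions can be expressed in terms of $R(x)=R(x,x^\dagger)$. Let $\mathcal Y_s=\mathcal R((TT^*)^s)$ for $s>0$, normed in the same way as $\mathcal X_s$, and let $\mathcal Y_0=\overline{\mathcal R(T)}$.

**Corollary 2.2.** *Let $F$ satisfy* (2.6). *Then* (L) *and* (S), *and hence the conclusion of Theorem* 2.1, *hold in each of the following cases:*

(i) $0<\nu\le1/2$;

(ii) *$1/2<\nu<s+1/2$, where $s>0$ is such that $R(x)$ and $R(x)^*$ map $\mathcal Y_s$ into itself and are uniformly bounded on $\mathcal Y_s$ for $x\in x^\dagger+\mathcal X_\nu$ with $\|x-x^\dagger\|_\nu<\kappa$.*

We shall see in Theorem 7.1 that neither the bound $1/2$ in (i) nor the bound $s+1/2$ in (ii) can be increased.

**3. Auxiliary estimates.** From here to the end of Section 5 we assume (L), (S) and (2.5). We put $\omega=\|w\|$ and suppose that $0<\omega\le1$, since the scheme stops at $x_0=x^\dagger$ when $w=0$. We fix the constants

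$$q=\frac{1+\rho}2,\qquad M=\frac{4\tau^2}{\tau-1}\sqrt{2\nu+1},\qquad K=\frac32M.$$

As $M\ge16$, we have $K\ge M+5$. Let $\beta>0$ be the smallest of the numbers $\nu+p-1/2$ and $\mu-1+\gamma(\nu-a_i)-b_i$.

The letter $C$ denotes constants that depend only on the quantities listed in Theorem 2.1. In particular they do not depend on $n$, $\delta$ or $\omega$. All statements below are made for $\omega$ below a threshold that depends on the same quantities.

We use the interpolation inequality [**2**, (2.49)] in the following form: if $h\in\mathcal X_\nu$ satisfies $\|h\|_\nu\le H$ and $\|Th\|\le H\lambda^{\nu+1/2}$, then

$$\|h\|_s\le H\lambda^{\nu-s},\qquad-1/2\le s\le\nu.\tag{3.1}$$

Define $\varepsilon>0$ by $\delta=\omega\varepsilon^{\nu+1/2}$, so that the right-hand side of (2.8) equals $K\tau^2\omega\varepsilon^\nu$. Let $P$ be the spectral projector of $A$ for $[\varepsilon,\infty)$. The *truncated source norm* is

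$$\|h\|_*=\big(\|Ph\|_\nu^2+\varepsilon^{-2\nu}\|h-Ph\|^2\big)^{1/2}.$$

It equals $\|\varphi(A)h\|$ with $\varphi(\sigma)=\max\{\sigma,\varepsilon\}^{-\nu}$, and for fixed $\varepsilon$ it is an equivalent norm on $\mathcal X$. We have $\|h\|_*\le\|h\|_\nu$ on $\mathcal X_\nu$. Moreover, for $h\in\mathcal X$ and $\lambda\ge\varepsilon$,

$$\|h\|_*\le\varepsilon^{-\nu}\|h\|,\qquad\|h\|\le\lambda^\nu\|h\|_*+\lambda^{-1/2}\|Th\|.\tag{3.2}$$

The last inequality follows by splitting the spectrum at $\lambda$.

For the iteration we use the notation

$$e_n=x_n-x^\dagger,\quad h_n=x_{n+1}-x_n,\quad r_n=F(x_n)-y^\delta,\quad u_n=r_n+T_nh_n,$$

$$\xi=y^\delta-y,\quad d_n=\|r_n\|,\quad t_n=1/\alpha_n,\quad s_n=\sum_{j<n}t_j.$$

Then (2.2) and (2.3) become

$$h_n=-t_nT_n^*u_n,\qquad\|u_n\|=\rho d_n.\tag{3.3}$$

With each residual we associate a spectral level $\lambda_n$, a number $\eta_n$ and a norm $|\cdot|_n$ by

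$$d_n=\omega\lambda_n^{\nu+1/2},\qquad\eta_n=\omega^\gamma\lambda_n^\beta,\qquad|h|_n^2=\|Th\|^2+\lambda_n\|h\|^2.$$

We call an index $n$ *admissible* if $x_n\in\mathcal B$ is defined and

$$\tau\delta<d_n\le K\omega,\qquad\|e_n\|\le K\omega\lambda_n^\nu,\qquad\|e_n\|_*\le K\omega.\tag{3.4}$$

In this case $\varepsilon<\lambda_n\le C$ and $\eta_n\le C\omega^\gamma$. Furthermore, the closed ball $\mathcal B_n$ of radius $K\omega\lambda_n^\nu$ around $x^\dagger$ is contained in $\mathcal B$.

**Lemma 3.1.** *Let $n$ be admissible. For $x,\tilde x,\hat x\in\mathcal B_n$ and $h\in\mathcal X$ we have $\|F'(x)h\|\le C|h|_n$ and*

$$\|(F'(x)-F'(\tilde x))h\|\le C\lambda_n^{\beta-\nu}\|x-\tilde x\|\,|h|_n\le C\eta_n|h|_n,\tag{3.5}$$

$$\|F(x)-F(\tilde x)-F'(\hat x)(x-\tilde x)\|\le C\eta_n|x-\tilde x|_n.\tag{3.6}$$

*Proof.* Since $0\le p\le1/2$, we have $\sigma^p\le\lambda_n^{p-1/2}(\sigma+\lambda_n)^{1/2}$ for all $\sigma\ge0$. Together with $p-1/2\ge\beta-\nu$ and $\lambda_n\le C$ this gives $\|h\|_{-p}\le C\lambda_n^{\beta-\nu}|h|_n$. Now (3.5) follows from (L) and $\omega\le\omega^\gamma$. The choice $\tilde x=x^\dagger$ gives the bound for $F'(x)h$, and integration along the segment from $\tilde x$ to $x$ gives (3.6). □

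Inequality (3.6) takes the place of the tangential cone condition in the monotonicity argument of [**3**].

**Proposition 3.2.** *Let $n$ be admissible. Then* (2.3) *determines a unique $\alpha_n>0$, and*

$$\|e_{n+1}\|\le\|e_n\|,\qquad t_n\le C\|e_n\|^2/d_n^2\le C/\lambda_n,\tag{3.7}$$

$$|e_n|_n+|h_n|_n\le Cd_n,\tag{3.8}$$

$$\|r_{n+1}-u_n\|+\|Te_{n+1}-\xi-r_{n+1}\|\le C\eta_nd_n,\tag{3.9}$$

$$d_n/\tau\le d_{n+1}\le qd_n.\tag{3.10}$$

*Proof.* By (3.4) we have $\lambda_n^{1/2}\|e_n\|\le Kd_n$, and by (3.6) we have $\|Te_n\|\le d_n+\delta+C\eta_n|e_n|_n$. For small $\omega$ it follows that $|e_n|_n\le Cd_n$. Another application of (3.6) yields

$$\|r_n-T_ne_n\|\le\delta+C\eta_nd_n\le\rho'd_n,\qquad\rho'=\tfrac12(\rho+1/\tau)<\rho.$$

The linearized residual for a parameter $\alpha$ is $\alpha(T_nT_n^*+\alpha I)^{-1}r_n$. As $\alpha$ runs through $(0,\infty)$, its norm increases continuously and strictly from $\operatorname{dist}(r_n,\mathcal R(T_n))\le\rho'd_n$ to $d_n$. Hence $\alpha_n$ exists and is unique.

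Since $T_ne_{n+1}=u_n-(r_n-T_ne_n)$, we obtain from (3.3) that

$$\|e_n\|^2-\|e_{n+1}\|^2=\|h_n\|^2+2t_n\langle T_ne_{n+1},u_n\rangle\ge2\rho(\rho-\rho')\,t_nd_n^2.$$

This proves (3.7). In particular $x_{n+1}\in\mathcal B_n$ and $\lambda_n^{1/2}\|h_n\|\le2Kd_n$. From $\|T_nh_n\|=\|u_n-r_n\|\le2d_n$ and (3.5) we get $\|Th_n\|\le2d_n+C\eta_n|h_n|_n$, and (3.8) follows.

The two expressions in (3.9) are the norms of $F(x_{n+1})-F(x_n)-T_nh_n$ and $F(x_{n+1})-y-Te_{n+1}$, so (3.9) is a consequence of (3.6) and (3.8). It implies $|d_{n+1}-\rho d_n|\le C\eta_nd_n$, which gives (3.10) because $1/\tau<\rho<q$. □

**4. Analysis of the error recursion.** Let $n$ be admissible, and put

$$J_n=(I+t_nA)^{-1},\qquad z_n=T_n^*u_n-T^*(Te_{n+1}-\xi),\qquad v_n=t_nJ_nz_n.$$

Then (3.3) turns into

$$e_{n+1}=J_n(e_n+t_nT^*\xi)-v_n.\tag{4.1}$$

This is a step of linear iterated Tikhonov regularization, perturbed by $v_n$. Note that $J_n$ is nonexpansive for $\|\cdot\|$ and for $\|\cdot\|_*$.

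We need two representations of $z_n$, namely

$$z_n=(T_n-T)^*u_n+T^*(u_n-Te_{n+1}+\xi),\tag{4.2}$$

$$z_n=\int_0^1D_\vartheta(e_n)e_n\,d\vartheta+D_1(e_n)h_n-(T_n-T)^*\xi.\tag{4.3}$$

The first is immediate. The second follows from $u_n=\int_0^1F'(x^\dagger+\vartheta e_n)e_n\,d\vartheta+T_nh_n-\xi$.

**Lemma 4.1.** *Let $n$ be admissible, and let $B:\mathcal X\to\mathcal Y$ be linear with $\|Bh\|\le c|h|_n$ for all $h$. Then for every $u\in\mathcal Y$,*

$$|t_nJ_nB^*u|_n\le Cc\|u\|,\qquad\|t_nJ_nB^*u\|_*\le C\varepsilon^{-\nu}\lambda_n^{-1/2}\,c\|u\|.$$

*Proof.* We can write $B=B_0(A+\lambda_nI)^{1/2}$ with $\|B_0\|\le c$. Therefore

$$|t_nJ_nB^*u|_n=\|t_n(A+\lambda_nI)J_nB_0^*u\|\le\max\{1,t_n\lambda_n\}\,c\|u\|,$$

and $t_n\lambda_n\le C$ by (3.7). The second claim follows from (3.2) and $\|h\|\le\lambda_n^{-1/2}|h|_n$. □

The next lemma is the central estimate, and the only place where (S) enters.

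**Lemma 4.2.** *If $n$ is admissible, then $|v_n|_n\le C\eta_nd_n$ and $\|v_n\|_*\le C\eta_n\omega$.*

*Proof.* By (3.5) and (3.9), both terms in (4.2) have the form $B^*u$ of Lemma 4.1 with $c\|u\|\le C\eta_nd_n$. This gives the first inequality.

For the second one we use (4.3). Put $H=\omega+\|e_{n+1}\|_*$, which is finite, and let $h$ be either $e_n$ or $h_n$. By (3.4) and (3.8),

$$\|h\|_*\le CH,\qquad|h|_n\le C\omega\lambda_n^{\nu+1/2}.$$

With $\bar e=Pe_n$ and $\bar h=Ph$ we split

$$D_\vartheta(e_n)h=D_\vartheta(\bar e)\bar h+D_\vartheta(\bar e)(h-\bar h)+\big(D_\vartheta(e_n)-D_\vartheta(\bar e)\big)h.\tag{4.4}$$

In the first term $\bar e,\bar h\in\mathcal X_\nu$ and $\|\bar e\|_\nu\le K\omega<\kappa$, so (S) applies. As $P$ commutes with $A$, (3.1) gives

$$\|\bar e\|_{a_i}\le C\omega\lambda_n^{\nu-a_i},\qquad\|\bar h\|_{b_i}\le CH\lambda_n^{\nu-b_i}.$$

Since $0\le\mu-\nu\le1$, we also have $\|t_nJ_nA^{\mu-\nu}\|\le t_n^{1+\nu-\mu}\le C\lambda_n^{\mu-\nu-1}$. Consequently,

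$$\|t_nJ_nD_\vartheta(\bar e)\bar h\|_*\le C\lambda_n^{\mu-\nu-1}\|D_\vartheta(\bar e)\bar h\|_\mu\le C\omega^\gamma H\sum_i\lambda_n^{\mu-1+\gamma(\nu-a_i)-b_i}\le C\eta_nH.$$

We claim that all remaining contributions to (4.3) consist of terms $B^*u$ as in Lemma 4.1 with

$$c\|u\|\le C\eta_nH\varepsilon^\nu\lambda_n^{1/2}.\tag{4.5}$$

Put $G_\vartheta=F'(x^\dagger+\vartheta e_n)$ and $\bar G_\vartheta=F'(x^\dagger+\vartheta\bar e)$. These derivatives are taken at points of $\mathcal B_n$, so Lemma 3.1 is available. The second term in (4.4) equals

$$(\bar G_1-T)^*\bar G_\vartheta(h-\bar h)+T^*(\bar G_\vartheta-T)(h-\bar h).$$

For both summands $c\|u\|\le C\eta_n|h-\bar h|_n$. This implies (4.5), because

$$|h-\bar h|_n\le(\varepsilon+\lambda_n)^{1/2}\|h-\bar h\|\le C\lambda_n^{1/2}\varepsilon^\nu H.$$

The third term in (4.4) equals

$$(G_1-\bar G_1)^*G_\vartheta h+\bar G_1^*(G_\vartheta-\bar G_\vartheta)h.$$

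Here we use $\|e_n-\bar e\|\le K\omega\varepsilon^\nu$ and the first inequality in (3.5). For both summands they give

$$c\|u\|\le C\lambda_n^{\beta-\nu}\,\omega\varepsilon^\nu\,|h|_n\le C\omega^2\lambda_n^\beta\,\varepsilon^\nu\lambda_n^{1/2},$$

and (4.5) follows again. Finally, for the term $(T_n-T)^*\xi$ we have $c\|u\|\le C\eta_n\delta$ and $\delta\le\omega\varepsilon^\nu\lambda_n^{1/2}$. This proves the claim.

All bounds are uniform in $\vartheta$, so Lemma 4.1 yields $\|v_n\|_*\le C\eta_nH$. The same lemma with $B=T$ gives $\|t_nJ_nT^*\xi\|_*\le C\omega$. Hence (4.1) shows that $H\le C\omega+C\eta_nH$. For small $\omega$ we conclude that $H\le C\omega$, which completes the proof. □

We now separate the linearly propagated noise from the rest of the error. If $0,\dots,n-1$ are admissible, then $e_n=f_n+g_n$, where $f_0=e_0$, $g_0=0$ and

$$f_{j+1}=J_jf_j-v_j,\qquad g_{j+1}=J_j(g_j+t_jT^*\xi).\tag{4.6}$$

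As in [**5**] we have $g_n=\psi_n(A)T^*\xi$, where $1-\sigma\psi_n(\sigma)=\prod_{j<n}(1+t_j\sigma)^{-1}$. For $\sigma\ge0$ this product lies between $\max\{0,1-s_n\sigma\}$ and $1$. Thus $0\le\sigma\psi_n(\sigma)\le1$ and $\psi_n(\sigma)\le s_n$, and therefore

$$\|g_n\|\le\sqrt{s_n}\,\delta,\qquad\|Tg_n-\xi\|\le\delta.\tag{4.7}$$

**5. The induction argument.** We first look at the initial guess. Define $\lambda\in[0,1]$ by $\|Te_0\|=\omega\lambda^{\nu+1/2}$. By (L), (3.1) and $\nu+p>1/2$,

$$\|F(x_0)-y-Te_0\|\le\frac L2\,\omega^2\lambda^{2\nu+p}\le\frac L2\,\omega\|Te_0\|\le\frac13\|Te_0\|\tag{5.1}$$

for small $\omega$.

**Lemma 5.1.** *Let $\omega$ be sufficiently small, and suppose that $x_0,\dots,x_n$ have been generated with $d_j>\tau\delta$ for all $j\le n$. Then $n$ is admissible, and*

$$\|f_n\|_*\le2\omega,\qquad\|Tf_n\|\le3d_n,\qquad d_n\le Kq^n\omega,\qquad s_n\le M^2/\lambda_n.\tag{5.2}$$

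*Proof.* Observe first that (5.2) and $d_n>\tau\delta$ imply admissibility. Indeed, $\lambda_n>\varepsilon$, so (3.2) and (4.7) give

$$\|f_n\|\le5\omega\lambda_n^\nu,\qquad\|g_n\|\le M\lambda_n^{-1/2}\delta\le M\omega\varepsilon^\nu.\tag{5.3}$$

Hence $\|e_n\|\le(M+5)\omega\lambda_n^\nu$ and $\|e_n\|_*\le(M+2)\omega$.

For $n=0$ we have $\|f_0\|_*\le\omega$ and $s_0=0$. By (5.1), $\|Te_0\|\le\frac32(d_0+\delta)\le3d_0$ and $d_0\le\frac43\omega+d_0/\tau$. The latter gives $d_0\le K\omega$, so (5.2) holds.

Assume now that the assertion is true for $0,\dots,n$ and that $d_{n+1}>\tau\delta$. The bound for $d_{n+1}$ follows from (3.10). Since $\lambda_j\le(Kq^j)^{2/(2\nu+1)}$, we have

$$\sum_{j=0}^n\eta_j\le C\omega^\gamma.\tag{5.4}$$

By (4.6) and Lemma 4.2 it follows that $\|f_{n+1}\|_*\le\omega+C\omega^{1+\gamma}\le2\omega$.

Next, (3.9) and (4.7) yield

$$\|Tf_{j+1}-r_{j+1}\|\le\delta+C\eta_jd_j\le d_{j+1}/\tau+C\eta_jd_j,\qquad0\le j\le n.\tag{5.5}$$

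As $d_n\le\tau d_{n+1}$, this shows that $\|Tf_{n+1}\|\le3d_{n+1}$.

It remains to bound $s_{n+1}$, which we do by an energy estimate. For $j\le n$ let $\hat f_j=J_jf_j=f_{j+1}+v_j$, and put $c_\tau=(\tau-1)/\tau^2$. We use (5.5), Lemma 4.2, the bound $d_{j+1}\ge(\rho-C\eta_j)d_j$ and the strict inequality $\rho>1/\tau$ to obtain

$$\|T\hat f_j\|\ge\big((1-1/\tau)\rho-C\eta_j\big)d_j\ge c_\tau d_j.$$

Because $f_j=\hat f_j+t_jA\hat f_j$, this implies

$$\|f_j\|^2\ge\|\hat f_j\|^2+2c_\tau^2t_jd_j^2.$$

On the other hand, $\|\hat f_j\|\le5\lambda_j^{-1/2}d_j$ by (5.3), and $\|v_j\|\le C\eta_j\lambda_j^{-1/2}d_j$ by Lemma 4.2. Hence $\|f_{j+1}\|^2\le\|\hat f_j\|^2+C\eta_jd_j^2/\lambda_j$. Since $\lambda_j\ge\lambda_n$, we arrive at

$$2c_\tau^2t_j\le\frac{\|f_j\|^2-\|f_{j+1}\|^2}{d_j^2}+\frac{C\eta_j}{\lambda_n}.\tag{5.6}$$

The numbers $k_j=\omega^2/d_j^2=\lambda_j^{-(2\nu+1)}$ are increasing. With $k_{-1}=0$, summation by parts and (5.3) give

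$$\begin{aligned}\sum_{j=0}^n\frac{\|f_j\|^2-\|f_{j+1}\|^2}{d_j^2}&\le25\sum_{j=0}^nk_j^{-2\nu/(2\nu+1)}(k_j-k_{j-1})\\&\le25\int_0^{k_n}k^{-2\nu/(2\nu+1)}\,dk=\frac{25(2\nu+1)}{\lambda_n}.\end{aligned}$$

Summing (5.6) and using (5.4), we find for small $\omega$ that

$$2c_\tau^2s_{n+1}\le\frac{25(2\nu+1)+C\omega^\gamma}{\lambda_n}\le\frac{32(2\nu+1)}{\lambda_{n+1}}=\frac{2c_\tau^2M^2}{\lambda_{n+1}}.$$

This is the last inequality in (5.2). None of the restrictions on $\omega$ depends on $n$ or $\delta$, so the induction is complete. □

**6. Proof of Theorem 2.1.** By Lemma 5.1 and Proposition 3.2, the next iterate exists and lies in $\mathcal B$ as long as (2.4) has not been met. Until then $\tau\delta<d_n\le Kq^n\omega$. Thus $N=n(y^\delta)$ is finite, and $N=O(1+|\log\delta|)$.

If $N=0$, then (5.1) gives $\|Te_0\|\le\frac32(\tau+1)\delta\le3\tau\delta$. By (3.1) we get $\|e_0\|\le3\tau\omega\varepsilon^\nu$, which implies (2.8).

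If $N\ge1$, then $N-1$ is admissible, and (3.10) gives $d_{N-1}\le\tau d_N\le\tau^2\delta$. By (3.7) and (3.4),

$$\|e_N\|\le\|e_{N-1}\|\le K\omega^{1/(2\nu+1)}d_{N-1}^{2\nu/(2\nu+1)}\le K\tau^2\omega^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}.$$

This is (2.8). □

*Proof of Corollary* 2.2. By (2.6) we have $F'(x)-F'(\tilde x)=(R(x,\tilde x)-I)R(\tilde x)T$, so (L) holds with $p=1/2$. Moreover,

$$D_\vartheta(e)=T^*ET,\qquad E=R(x^\dagger+e)^*R(x^\dagger+\vartheta e)-I,$$

and $\|E\|\le C_R(2+C_R\kappa)\|e\|$. Since $\|T^*u\|_{1/2}\le\|u\|$, we obtain (S) in case (i) with $\mu=1/2$, $\gamma=1$ and the single pair $(a,b)=(0,-1/2)$.

In case (ii), $E$ is uniformly bounded on $\mathcal Y_s$. By continuity it also maps $\mathcal Y_0$ into itself, with norm $O(\|e\|)$. Interpolation in the Hilbert scale shows that its norm on $\mathcal Y_{\nu-1/2}$ is $O(\|e\|^\gamma)$, where $\gamma=1-(\nu-1/2)/s>0$. The polar decomposition of $T$ gives

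$$\|T^*u\|_\nu=\|u\|_{\mathcal Y_{\nu-1/2}},\qquad\|Th\|_{\mathcal Y_{\nu-1/2}}=\|h\|_{\nu-1}$$

for $u\in\mathcal Y_{\nu-1/2}$ and $h\in\mathcal X_\nu$. Hence (S) holds with $\mu=\nu$ and $(a,b)=(0,\nu-1)$. □

**7. Sharpness of the assumptions.** In the following counterexamples the scheme is run with the exact data $y^\delta=y$ and stopped by (2.4) with a positive $\delta$.

**Theorem 7.1.** *Let $\tau>1$ and $1/\tau<\rho<1$. The operators in* (i) *and* (ii) *are quadratic polynomials that satisfy* (2.6) *with $\kappa=1/2$ and $C_R=2$.*

(i) *For every $s\ge0$ there is an operator $F$ for which $R(x)$ and $R(x)^*$, $x\in\mathcal B$, are uniformly bounded on $\mathcal Y_s$, and which has the following property. For each sufficiently small $\omega>0$ there are $c>0$ and an initial guess that satisfies* (2.5) *for every $\nu>0$ with $\|w\|=\omega$, such that*

$$\|x_{n(y^\delta)}-x^\dagger\|\ge c\,\frac{\delta^{(2s+1)/(2s+2)}}{|\log\delta|}\qquad\text{for all small }\delta>0.$$

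(ii) *Let $\nu>1/2$ and $a,b\in[-1/2,\nu]$ with $a+b>2\nu-1$. For each sufficiently small $\omega>0$ and each $C_0>0$ there are an operator $F$ with*

$$\|D_\vartheta(e)h\|_\nu\le2\|e\|_a\|h\|_b\qquad(e,h\in\mathcal X_\nu,\ \|e\|_\nu<\kappa,\ 0\le\vartheta\le1),$$

*an initial guess that satisfies* (2.5) *with $\|w\|=\omega$, and a $\delta>0$, such that*

$$\|x_{n(y^\delta)}-x^\dagger\|>C_0\,\omega^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}.$$

In (i) the optimal order fails for every $\nu>s+1/2$. The case $s=0$ shows that the range $\nu\le1/2$ in [**4**] cannot be enlarged without a further assumption. (The normalization $\|F'(x)\|\le1$ used there is achieved by halving $F$ and $\delta$, which leaves the iterates unchanged.) Part (ii) shows that the threshold in (2.7) cannot be raised when $\mu=\nu>1/2$ and $\gamma=1$. We do not decide the case of equality in (2.7), and we do not claim that (S) is necessary for each individual operator.

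*Proof.* Let $\mathcal X=\mathcal Y=\mathbb R\times\ell^2$, and let $\Sigma$ be the diagonal operator on $\ell^2$ with entries $\sigma_k=2^{-k}$, $k\ge1$. Given $\sigma_0\in(0,1]$ and $\phi\in\ell^2$ with $\|\phi\|\le1$, we put $l=\Sigma\phi$ and

$$F(\chi,\zeta)=\big(\sigma_0\chi(1+\langle l,\zeta\rangle),\ \Sigma\zeta\big),\qquad x^\dagger=0,\quad y=0.$$

Then $T=\operatorname{diag}(\sigma_0,\Sigma)$ and $F(x)=G(Tx)$, where $G(u,v)=(u+u\langle\phi,v\rangle,v)$. The derivative $G'$ has Lipschitz constant at most one, and $G'(0)=I$. Therefore (2.6) holds with $R(x,\tilde x)=G'(Tx)G'(T\tilde x)^{-1}$, $\kappa=1/2$ and $C_R=2$. For $x=(\chi,\zeta)$, with $\mathbf e=(1,0)$ and $\psi=(\langle l,\zeta\rangle,\chi l)$, one computes

$$D_\vartheta(x)h=\sigma_0^2\big(\langle\mathbf e,h\rangle\,\psi+\vartheta\langle\psi,h\rangle(\mathbf e+\psi)\big).\tag{7.1}$$

We start from $x_0=(\chi_0,0)$ with $\chi_0/\sigma_0>0$ small. Then Sections 3–5 apply with $\nu=1/2$ and $\|w\|=\chi_0/\sigma_0$, with constants that depend only on $\rho$ and $\tau$. The iterates $x_n=(\chi_n,\zeta_n)$ do not depend on $\delta$, and (3.10) shows that $n(y^\delta)\to\infty$ as $\delta\to0$. As $d_0=\sigma_0\chi_0$, we get from (3.4) and (3.10) that $\|x_n\|\le Cq^{n/2}\chi_0$ for all $n$.

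The second component of $u_n$ is $\Sigma\zeta_{n+1}$. Eliminating its first component from $h_n=-t_nT_n^*u_n$, we find

$$(I+t_n\Sigma^2)\zeta_{n+1}=\zeta_n-c_nl,\qquad c_n=\frac{\chi_n(\chi_n-\chi_{n+1})}{1+\langle l,\zeta_n\rangle}.$$

The bound for $\|x_n\|$ gives $\sum_j|c_j|\le C\chi_0^2$. Since $\chi_j(\chi_j-\chi_{j+1})\ge\frac12(\chi_j^2-\chi_{j+1}^2)$, it also gives

$$\sum_{j<n}c_j\ge\tfrac12(\chi_0^2-\chi_n^2)-C\chi_0^3\ge\tfrac14\chi_0^2,\qquad n\ge n_0,$$

for small $\chi_0$, where $n_0$ depends only on $\rho$ and $\tau$. The $k$th entry of $\zeta_n$ is

$$-\,l_k\sum_{j<n}c_j\prod_{i=j}^{n-1}(1+t_i\sigma_k^2)^{-1},$$

and the products lie between $\max\{0,1-s_n\sigma_k^2\}$ and $1$. Thus $\|\zeta_n\|\le C\chi_0^2\|l\|$ for all $n$, and there is $c_*=c_*(\rho,\tau)>0$ such that

$$\|x_n\|\ge\tfrac18\chi_0^2|l_k|\qquad\text{whenever }n\ge n_0\text{ and }s_n\sigma_k^2\le c_*.\tag{7.2}$$

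(i) Choose $\sigma_0=1$, $\phi_k=\sigma_k^{2s}/(2k)$ and $\chi_0=\omega$. Then $x_0=A^\nu x_0$ for all $\nu$. The operators $R(x)-I$ and $R(x)^*-I$ are uniformly bounded and map into the span of $\mathbf e$ and $(0,\phi)$. Both vectors belong to $\mathcal Y_s$, which proves the assertion about $R(x)$.

Let $\nu_0=s+1/2$. We have $\|\psi\|_{\nu_0}\le\|x\|$, and hence $|\langle\psi,h\rangle|\le\|\psi\|_{1/2}\|Th\|\le\|x\|\|Th\|$. By (7.1),

$$\|D_\vartheta(x)h\|_{\nu_0}\le3\|x\|\,\|Th\|,$$

so (S) holds with $\mu=\nu=\nu_0$. For small $\omega$, Lemma 5.1 therefore gives $s_n\le C(\omega/d_n)^{1/(s+1)}$. This holds for all $n$, because the iterates are independent of $\delta$.

For $N=n(y^\delta)\ge1$ we have $d_N\ge d_{N-1}/\tau>\delta$, and so $s_N\le C\delta^{-1/(s+1)}$. Let $k$ be the smallest index with $C\delta^{-1/(s+1)}\sigma_k^2\le c_*$. For small $\delta$, the number $\sigma_k$ is comparable to $\delta^{1/(2s+2)}$, and $k=O(|\log\delta|)$. Since $l_k=\sigma_k^{2s+1}/(2k)$, the claim follows from (7.2).

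(ii) Fix $\sigma_0$, and put $\Gamma=\sigma_0^{-2-2a-2b}$ and $\chi_0=\omega\sigma_0^{2\nu}$. Then $\|x_0\|_\nu=\omega$ and $\chi_0/\sigma_0\le\omega$. Let $\phi$ have the single nonzero entry $\phi_k=\Gamma\sigma_k^{2\nu-1}$, where $k$ is large. Then $\|(0,l)\|_\nu=\Gamma$, while $\|\phi\|\to0$ as $k\to\infty$.

The contribution $\sigma_0^2\langle\mathbf e,h\rangle\chi\,(0,l)$ to (7.1) has $\mathcal X_\nu$-norm

$$\sigma_0^{-2a}|\chi|\cdot\sigma_0^{-2b}|\langle\mathbf e,h\rangle|\le\|x\|_a\|h\|_b.$$

The remaining contributions have $\mathcal X_\nu$-norm at most $C'\|\phi\|\,\|Tx\|\,\|Th\|$, where $C'$ depends on $\sigma_0$ but not on $k$. This proves the required estimate for $D_\vartheta$ when $k$ is large.

Put $Z=\chi_0^2l_k$ and $\delta=C_1\sigma_kZ$, with $C_1$ to be chosen. We have $\|\zeta_j\|\le CZ$, and the first component of $F$ shows that $|\chi_j|\le2d_j/\sigma_0$. Thus (3.7) gives $t_j\le C(\sigma_0^{-2}+Z^2/d_j^2)$. For $N=n(y^\delta)$ we have $\sum_{j<N}d_j^{-2}\le C\delta^{-2}$ by (3.10), and hence

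$$s_N\sigma_k^2\le CN\sigma_k^2/\sigma_0^2+C/C_1^2.$$

Choose $C_1=C_1(\rho,\tau)$ so that the last term is at most $c_*/2$. As $k\to\infty$ we have $N\to\infty$ and $N=O(k)$, so (7.2) applies for large $k$. It gives

$$\frac{\|x_N\|}{\omega^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}}\ge\frac18\Big(C_1^{-2\nu}\,\omega\,\sigma_0^{2(2\nu-1-a-b)}\Big)^{1/(2\nu+1)}.$$

The right-hand side exceeds $C_0$ if $\sigma_0$ was chosen small enough. □

**8. Two examples.** We finally verify (L) and (S), for an arbitrary $\nu>1/2$, in two problems on the torus $\mathbb T^d$. We omit the constant factor that makes $\|T\|\le1$.

We use two standard facts about the Sobolev spaces $H^j=H^j(\mathbb T^d)$. First, multiplication is continuous from $H^{j_1}\times H^{j_2}$ to $H^j$ if $j_1+j_2\ge0$, $j\le\min\{j_1,j_2\}$ and $j<j_1+j_2-d/2$, cf. [**1**]. Second, for $d=1$ and $j\ge1$ the Moser estimate [**16**, Chapter 13] gives

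$$\|uv\|_{H^j}\le C\big(\|u\|_{H^j}\|v\|_{H^1}+\|u\|_{H^1}\|v\|_{H^j}\big).\tag{8.1}$$

The source spaces are identified as follows. Suppose that $\mathcal X=H^{j_0}$, that $\|Th\|\sim\|h\|_{H^{j_0-m/2}}$ for some $m>0$, and that $A$ is an isomorphism from $H^{j_0+m(s-1)}$ onto $H^{j_0+ms}$ for $1/2\le s\le\nu$. Then

$$\|h\|_s\sim\|h\|_{H^{j_0+ms}},\qquad-1/2\le s\le\nu,\tag{8.2}$$

and $\mathcal X_s=H^{j_0+ms}$ for $0<s\le\nu$. For $|s|\le1/2$ this is [**2**, Corollary 8.22]. Larger values of $s$ follow inductively from $\|Ah\|_s=\|h\|_{s-1}$.

**Example 8.1.** Let $d\le3$ and $\mathcal X=\mathcal Y=L^2$. We seek the coefficient $x$ in $-\Delta u+xu=f$ from the state $u=F(x)$. Put $k=4\nu-2$. Assume that $f\in H^k$ and $x^\dagger\in H^{4\nu}$, and that $x^\dagger$ and $F(x^\dagger)$ are strictly positive. With $E(x)=-\Delta+x$ we have $F'(x)h=-E(x)^{-1}(F(x)h)$, and hence

$$F'(x)^*F'(\tilde x)h=F(x)\,E(x)^{-1}E(\tilde x)^{-1}\big(F(\tilde x)h\big).\tag{8.3}$$

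For $-2\le j\le k$ the operator $E(x^\dagger):H^{j+2}\to H^j$ is an injective compact perturbation of $I-\Delta$, and thus an isomorphism. Multiplication by $F(x^\dagger)\in H^{k+2}$ is an isomorphism of $H^j$ for $|j|\le k+2$. Therefore (8.2) holds with $j_0=0$ and $m=4$.

By the multiplication rule and a Neumann series, $E(x)^{-1}$ depends Lipschitz continuously on $x$ in an $H^k$-neighborhood of $x^\dagger$, both as an operator $H^{k-2}\to H^k$ and as an operator $H^k\to H^{k+2}$. The same then holds for $F(x)\in H^{k+2}$, and for (8.3) as an operator $H^{k-2}\to H^{k+2}$. For small $\kappa$ we obtain

$$\|D_\vartheta(e)h\|_\nu\le L\,\|e\|_{\nu-1/2}\,\|h\|_{\nu-1},$$

which is (S). The Neumann series also shows that $F$ is analytic near $x^\dagger$ in $L^2$, so (L) holds with $p=0$. Theorem 2.1 gives the rate $O(\delta^{2\nu/(2\nu+1)})$ in $L^2$ whenever $\|x_0-x^\dagger\|_{H^{4\nu}}$ is small enough.

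**Example 8.2.** Let $d=1$ and $\Lambda=(I-\Delta)^{1/2}$, and consider the Hammerstein operator

$$F(x)=\tfrac12\Lambda^{-3}(x^2)$$

from $\mathcal X=H^1$ to $\mathcal Y=L^2$. It is a bounded quadratic map, so (L) holds with $p=0$. Put $k=1+8\nu$, and let $x^\dagger\in H^k$ be strictly positive. We have

$$F'(x)^*F'(\tilde x)h=Q(x,\tilde x,h):=\Lambda^{-2}\big(x\,\Lambda^{-6}(\tilde xh)\big),$$

and (8.2) holds with $j_0=1$ and $m=8$.

Write $D_\vartheta(e)h=Q(e,x^\dagger+\vartheta e,h)+\vartheta Q(x^\dagger,e,h)$. For $\|e\|_\nu<\kappa$, multiplication by $x^\dagger+\vartheta e$ is uniformly bounded on $H^j$ for each $|j|\le k$. With $\nu'=\max\{\nu-1,0\}$, (8.1) therefore yields

$$\|Q(e,x^\dagger+\vartheta e,h)\|_\nu\le C\big(\|e\|_\nu\|h\|_{-1/2}+\|e\|_0\|h\|_{\nu-1}\big),$$

$$\|Q(x^\dagger,e,h)\|_\nu\le C\|eh\|_{H^{1+8\nu'}}\le C\big(\|e\|_{\nu'}\|h\|_0+\|e\|_0\|h\|_{\nu'}\big).$$

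In each product the two indices add up to less than $2\nu-1$, so (S) holds. Theorem 2.1 gives the rate $O(\delta^{2\nu/(2\nu+1)})$ in $H^1$ whenever $\|x_0-x^\dagger\|_{H^k}$ is small enough.

This operator lies outside the theory of [**3, 4**]. For $e(t)=\epsilon j^{-1}\cos jt$, $j\in\mathbb N$, we have $\|e\|_{H^1}\le C\epsilon$ and $\|Te\|\le C\epsilon j^{-4}$. The mean value of $e^2$ shows, however, that $\|F(x^\dagger+e)-y-Te\|\ge c\,\epsilon^2j^{-2}$. Hence

$$\frac{\|F(x^\dagger+e)-y-Te\|}{\|F(x^\dagger+e)-y\|}\to1\qquad\text{as }j\to\infty.$$

So there is no ball around $x^\dagger$ in which the tangential cone condition holds with a constant less than one, and (2.6) fails as well.

## REFERENCES

**1.** A. Behzadan and M. Holst, *Multiplication in Sobolev spaces, revisited*, Ark. Mat. **59** (2021), 275–306.

**2.** H.W. Engl, M. Hanke and A. Neubauer, *Regularization of inverse problems*, Kluwer, Dordrecht, 1996.

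**3.** M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems **13** (1997), 79–95.

**4.** ———, *The regularizing Levenberg-Marquardt scheme is of optimal order*, J. Integral Equations Appl. **22** (2010), 259–283.

**5.** M. Hanke and C.W. Groetsch, *Nonstationary iterated Tikhonov regularization*, J. Optim. Theory Appl. **98** (1998), 37–53.

**6.** M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. **72** (1995), 21–37.

**7.** M. Hochbruck and M. Hönig, *On the convergence of a regularizing Levenberg-Marquardt scheme for nonlinear ill-posed problems*, Numer. Math. **115** (2010), 71–79.

**8.** A. Ishida, S. Nagayasu and G. Nakamura, *Convergence analysis of Levenberg-Marquardt method for inverse problem with Hölder stability estimate*, arXiv:2501.08932.

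**9.** Q. Jin, *On a regularized Levenberg-Marquardt method for solving nonlinear inverse problems*, Numer. Math. **115** (2010), 229–259.

**10.** ———, *A general convergence analysis on inexact Newton method for nonlinear inverse problems*, arXiv:1010.3435.

**11.** ———, *On the order optimality of the regularization via inexact Newton iterations*, Numer. Math. **121** (2012), 237–260.

**12.** Q. Jin and U. Tautenhahn, *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math. **111** (2009), 509–558.

**13.** A. Neubauer, *On Landweber iteration for nonlinear ill-posed problems in Hilbert scales*, Numer. Math. **85** (2000), 309–328.

**14.** A. Rieder, *On convergence rates of inexact Newton regularizations*, Numer. Math. **88** (2001), 347–365.

**15.** L. Tartar, *Interpolation non linéaire et régularité*, J. Funct. Anal. **9** (1972), 469–489.

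**16.** M.E. Taylor, *Partial differential equations III: Nonlinear equations*, Springer, New York, 1996.
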